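\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round,authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\textbf{Exact Recovery in Correlated Contextual Block Models\\ without Exact Matching}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A second network on the same users can help to detect communities, even when its vertices are anonymized. For networks with correlated edges and correlated Gaussian features, Yang and Chung (2025) quantified this gain when every vertex can be matched, leaving open what happens below the matching threshold. We determine the sharp threshold for exact community recovery there, for all feature dimensions $d\gg\log n$ and with arbitrary additional vertex data. The threshold is expressed through the Chernoff--TV divergence of Asadi, Davoodi, Javadi and Parvaresh (2026). For correlated Gaussian mixtures, the missing part of the phase boundary is a quarter of a circle, and a polynomial-time algorithm attains it. The converse also gives the optimal number of mismatched users in Gaussian database alignment, where a tight lower bound was known only for a model with independent weights.
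\end{abstract}

\section{Introduction}
\subsection{Motivation and Context}
The same people often appear in several networks, each with its own links and its own user records. Pooling the networks should make communities easier to find. However, user identities are rarely shared, so the correspondence between vertices has to be inferred too.

\citet{RS21} introduced this problem for correlated stochastic block models. They matched the graphs exactly and clustered their union. \citet{GRS22} showed that exact matching is unnecessary and found the sharp threshold. \citet{YC25} added correlated Gaussian features, which gives the \emph{correlated contextual stochastic block model} and, when there are no edges, the \emph{correlated Gaussian mixture model}. Their recovery guarantees again require exact matching. The threshold for exact community recovery when exact matching fails has remained open in both models.

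We determine this threshold when the feature dimension satisfies $d/\log n\to\infty$. The matching theorems of Yang and Chung make the same assumption, except when the features of a single network already reach the threshold for exact recovery. In the simplest case there are two databases, the class means are $\pm\mu$ with $\|\mu\|^2=\kappa\log n$, and $\log n\ll d\ll n\log n$. The noise vectors in the two records of a user share $\gamma\log n$ nats of information. Exact matching needs $\gamma\ge2$, and we prove that the threshold for exact community recovery is
\begin{equation}\label{eq:circle}
\kappa^\star(\gamma)=
\begin{cases}
2,&\gamma\le1,\\
1+\sqrt{\gamma(2-\gamma)},&1\le\gamma\le2,\\
1,&\gamma\ge2.
\end{cases}
\end{equation}

Our starting point is the work of \citet{ADJP26} on the data block model, a single graph with data at its vertices. Their key idea is to choose the Chernoff parameter separately for each outcome of the side information. We treat the anonymized network as side information whose outcome is a proposed partner together with a confidence margin. A Chernoff bound with the single parameter $1/2$ diverges below the matching threshold, but a bound whose parameters depend on the outcome of each matching score is tight. It shows that the unavoidable matching errors can be made as harmless as erased labels, which in the data block model cost less than flipped ones.

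\subsection{Further Related Work}
For one network, the exact recovery threshold was found by \citet{AS15} for general block models, by \citet{N22} for Gaussian mixtures, and by \citet{AFW22} for the contextual block model. \citet{RZ24} treat any fixed number of correlated graphs without features. Recent work on attributed graphs \citep{YG26,HTY26} concerns the correspondence itself.

\citet{DCK19} found the exact matching threshold for Gaussian databases. \citet{DCK23} proved that maximum likelihood mismatches at most $n^{1-\beta+o(1)}$ users when $\gamma\ge1+2\sqrt{\beta(1-\beta)}$ and $\beta\le1/2$. This curve underlies \eqref{eq:circle}. Their converse, as they point out, applies only to planted matching with independent weights. A count of mismatches does not by itself give either direction of our theorem. One must also know whether mismatches can be recognized, and whether they can change a label.

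Several of our tools have earlier sources. Core matching is due to \citet{CKMP19} and was used for block models by \citet{GRS22}; matching the remaining vertices by their features follows \citet{YC25}. Weak true pairs are treated separately in \citet{DCK23} and \citet{WH26}, and the latter paper proves a converse using a tilted subpopulation. Long alternating cycles drive the converse of \citet{DWXY23}. We also use the marginal prices of the assignment problem \citep{L83}, leave-one-out analysis of principal components as in \citet{AFW22}, and soft covering \citep{W75,HV93}.

\subsection{Our Contributions}
\begin{enumerate}
\item We give the sharp threshold for exact community recovery in both models of \citet{YC25} when $d\gg\log n$. The mean vector is unknown, $d$ may be arbitrarily large, and the first network may carry arbitrary further vertex data.
\item We give an algorithm that attains the threshold. It runs in polynomial time for correlated Gaussian mixtures.
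\item We prove the converse by planting a cycle of records that can be paired in two ways, which lead to different labels.
\item We determine the optimal exponent of the number of mismatched vertices. This includes the converse for high-dimensional Gaussian databases that is missing in \citet{DCK23}.
\end{enumerate}

\subsection{Paper Organization}
Section~\ref{sec:model} defines the model and Section~\ref{sec:prelim} gathers tools. Section~\ref{sec:main} states the threshold, describes the algorithm, and proves sufficiency and then the converse. Section~\ref{sec:conc} lists what remains open.

\subsection{Notation}
We write $L=\log n$, $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. Total variation distance is denoted by $\TV$, and ``w.h.p.'' means with probability $1-o(1)$. Norms are Euclidean norms for vectors and operator norms for matrices. An empty maximum equals $0$.

\section{Models and Definitions}\label{sec:model}

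\begin{definition}
Fix $a,b>0$ and $s\in[0,1]$. Let $d$, $R>0$, $\rho\in[0,1)$, and two pmfs $P_+,P_-$ on a finite alphabet $\mathcal U$ depend on $n$. The labels $\sigma_1,\dots,\sigma_n$ are i.i.d.\ uniform signs. Independently, $\mu$ is uniform on $\{\mu\in\mathbb R^d:\|\mu\|^2=R\}$. Given $\sigma$ and $\mu$, the following are independent.
\begin{itemize}
\item \emph{Graphs.} A parent graph contains each pair $\{i,j\}$ independently, with probability $aL/n$ if $\sigma_i=\sigma_j$ and $bL/n$ otherwise. Each of $G_1,G_2$ keeps each parent edge independently with probability $s$.
\item \emph{Features.} We have $x_i=\sigma_i\mu+z_i$ and $y_i=\sigma_i\mu+z_i'$, where $z_i=\rho z_i'+\sqrt{1-\rho^2}\,\omega_i$ and all $z_i',\omega_i$ are independent $N(0,I_d)$ vectors.
\item \emph{Data.} The variables $U_i\sim P_{\sigma_i}$ are independent.
\end{itemize}
We observe the first network $(G_1,x,U)$, and we observe the second network $(G_2,y)$ after its vertices are renamed by an independent uniform permutation $\pi$. The parameters are known, while $\sigma,\mu,\pi$ are not.
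\end{definition}

For $P_+=P_-$ this is the correlated contextual stochastic block model. If also $s=0$, it is the correlated Gaussian mixture model with a uniformly random mean direction. Throughout we assume
\begin{equation}\label{eq:scaling}
\frac dL\to\infty,\qquad \frac{d\rho^2}{2L}\to\gamma\in[0,\infty),\qquad \frac1L\cdot\frac{R^2}{R+d/(2n)}\to\kappa\in(0,\infty).
\end{equation}
It follows that
\begin{equation}\label{eq:orders}
\rho=O\bigl(\sqrt{L/d}\bigr)=o(1),\qquad R=\Theta\bigl(L+\sqrt{dL/n}\bigr)=o\bigl(\sqrt{dL}\bigr),\qquad \rho R=o(L).
\end{equation}

\begin{definition}
Exact recovery is \emph{solvable} if some estimator satisfies $\hat\sigma\in\{\sigma,-\sigma\}$ w.h.p.
\end{definition}

\section{Preliminaries}\label{sec:prelim}

Put
\[
T=\frac{a+b}2,\qquad \theta=1-s^2T,\qquad D(\lambda)=T-\frac{a^\lambda b^{1-\lambda}+a^{1-\lambda}b^\lambda}{2}.
\]
The Chernoff--Hellinger divergence of the parent graph is $D_+=D(1/2)$. Under \eqref{eq:scaling}, the best previous guarantee reads as follows. We quote it only for comparison.

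\begin{theorem}[\citealp{YC25}]\label{thm:YC}
Let $P_+=P_-$ and $a>b$. If $\gamma>2\theta$, then $\pi$ can be recovered w.h.p. If in addition $(2s-s^2)D_++\kappa>1$, then exact recovery is solvable.
\end{theorem}

The next lemma says that the scores $\rho\ip{z_k}{z_l'}$ along a path or cycle have nearly the exponential moments of independent Gaussians.

\begin{lemma}\label{lem:mgf}
Let $\mathcal E$ be a set of $m$ ordered pairs $(k,l)$ in which each index occurs at most twice in each coordinate. Let $t_{kl}\in[-1,1]$. Uniformly in $\mathcal E$ and $t$,
\[
\frac1L\log\E\exp\Bigl(\sum_{\mathcal E}t_{kl}\,\rho\ip{z_k}{z'_l}\Bigr)=2\gamma\sum_{(k,k)\in\mathcal E}t_{kk}+\gamma\sum_{\mathcal E}t_{kl}^2+o(1)\,m .
\]
\end{lemma}
\begin{proof}
One coordinate of the at most $2m$ vectors involved is a Gaussian vector $g$ with covariance $\Sigma=I+\rho\Pi$, where $\Pi$ is the adjacency matrix of the true pairs. It contributes $\rho g^\top Wg/2$ to the exponent, where $W$ is the $t$-weighted adjacency matrix of $\mathcal E$ and $\|W\|\le2$. As $\tr W=0$, the logarithm of the expectation is
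\[
-\frac d2\log\det(I-\rho W\Sigma)=\frac{d\rho^2}{2}\Bigl(\tr W\Pi+\frac12\tr W^2+O(\rho m)\Bigr).
\]
Finally, $\tr W\Pi=2\sum t_{kk}$ and $\tr W^2=2\sum t_{kl}^2$.
\end{proof}

For the converse we need a multivariate form of soft covering.

\begin{lemma}\label{lem:cover}
Let $(\zeta_i)$ be i.i.d.\ with law $P$, and let $V_1,\dots,V_k$ be disjoint sets of indices, with $k$ fixed. Let $Q\ll P^k$, and let $f_J$ be the density of its marginal on $J\subseteq[k]$. To \emph{plant} $Q$, choose $v_t\in V_t$ uniformly and independently, and redraw $(\zeta_{v_1},\dots,\zeta_{v_k})$ from $Q$. If
\[
Y:=\sum_{J\ne\emptyset}\frac{f_J}{\prod_{t\in J}|V_t|}\longrightarrow0\quad\text{in $Q$-probability},
\]
then planting changes the law of $\zeta$ by $o(1)$ in total variation. The same holds jointly with a random environment on which $P$ and $Q$ depend.
\end{lemma}
\begin{proof}
The density $\mathcal L$ of the planted law is the average of $f_{[k]}(\zeta_{v'})$ over all tuples $v'$. Condition on the environment, on $v$ and on $\zeta_v$. A tuple that agrees with $v$ exactly on $J$ contributes $f_J$ in expectation, so $\mathcal L$ has conditional mean at most $1+Y$. By Jensen's inequality, the Hellinger affinity of the two laws is $\E_{\rm planted}\,\mathcal L^{-1/2}\ge\E(1+Y)^{-1/2}\to1$.
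\end{proof}

\section{Main theoretical results}\label{sec:main}

\subsection{Chernoff--TV divergence for unaligned networks}

\begin{definition}
For $E:[0,1]\to[0,\infty)$, let
\[
\Delta_n(E)=-\frac1L\log\sum_{u:\,P_+(u)P_-(u)>0}\ \min_{\lambda_u\in[0,1]}P_+(u)^{1-\lambda_u}P_-(u)^{\lambda_u}\,n^{-E(\lambda_u)},
\]
and let $\Delta(E)=\liminf_n\Delta_n(E)$.
\end{definition}

This is the normalized Chernoff--TV divergence of \citet{ADJP26}, for an observation whose Chernoff coefficients are $n^{-E(\lambda)}$. It is $1$-Lipschitz in $E$ for the supremum norm. Our task is to find the functions $E$ that describe an anonymized network.

Let $h(t)=t^2+(1-t)^2$. For $\gamma\le2\theta$, let $\alpha$ be the least $t\in[0,1/2]$ with $\gamma h(t)\le\theta$. Thus $\alpha=0$ if $\gamma\le\theta$, and $\alpha=\frac12\bigl(1-\sqrt{2\theta/\gamma-1}\bigr)$ otherwise. For $t\in[0,1/2]$ define
\begin{align*}
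B_t(\lambda)&=\gamma\bigl[t^2-(t-\lambda)_+^2-(t-1+\lambda)_+^2\bigr],\\
E_{\rm al}(\lambda)&=(2s-s^2)D(\lambda)+4\kappa\lambda(1-\lambda),\\
E_t(\lambda)&=s^2T+s(1-s)D(\lambda)+2\kappa\lambda(1-\lambda)+B_t(\lambda).
\end{align*}
These functions are nonnegative, concave, continuously differentiable and symmetric about $1/2$. The function $E_{\rm al}$ will describe a vertex whose partner is known, and $E_\alpha$ a vertex whose partner is in doubt.

\begin{lemma}\label{lem:CT}
Let $E\ge0$ be concave and continuously differentiable.
\begin{enumerate}[(i)]
\item If $\TV(P_+,P_-)\le1/2$, then $\Delta_n(E)\le\max E+(\log2)/L$.
\item If $\Delta(E)<1$, there are constants $c_+,c_-$ and $\lambda\in[0,1]$, and pmfs $\nu$ along a subsequence of $n$, such that $\nu\le n^{c_\pm+o(1)}P_\pm$ and
\begin{equation}\label{eq:twocosts}
c_++E(\lambda)-\lambda E'(\lambda)<1,\qquad c_-+E(\lambda)+(1-\lambda)E'(\lambda)<1.
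\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(i) As in \citet{ADJP26}, each summand is at least $\min\{P_+(u),P_-(u)\}\,n^{-\max E}$, and these minima sum to $1-\TV(P_+,P_-)$.

(ii) For some $\varepsilon>0$, the sum is at least $n^{-1+\varepsilon}$ along a subsequence. Outcomes with $|\log(P_+/P_-)|>L$ contribute at most $2/n$, as we see by taking $\lambda_u\in\{0,1\}$. Group the other outcomes by the integer part of $\log(P_+/P_-)$. Some group $\mathcal U'$ contributes at least $n^{-1+\varepsilon-o(1)}$.

Write $P_\pm(\mathcal U')=n^{-c_\pm}$ and let $\nu=P_+(\cdot\mid\mathcal U')$, so that $\nu\le e\,n^{c_\pm}P_\pm$. By H\"older's inequality,
\[
\varphi(\lambda):=(1-\lambda)c_++\lambda c_-+E(\lambda)\le1-\varepsilon+o(1)\quad\text{for all }\lambda.
\]
In particular $c_\pm$ are bounded. Pass to a subsequence and replace them by their limits. Let $\lambda$ maximize $\varphi$. Whether $\lambda$ is interior or an endpoint, $-\lambda\varphi'(\lambda)\le0$ and $(1-\lambda)\varphi'(\lambda)\le0$. The left sides in \eqref{eq:twocosts} equal $\varphi-\lambda\varphi'$ and $\varphi+(1-\lambda)\varphi'$, so both are at most $1-\varepsilon$.
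\end{proof}

\subsection{Exact recovery threshold}

\begin{theorem}[Achievability]\label{thm:ach}
Suppose that $\Delta(E_{\rm al})>1$, and that either $\gamma>2\theta$ or $\Delta(E_\alpha)>1$. Then exact recovery is solvable. If $s=0$, it is solvable in polynomial time.
\end{theorem}

\begin{theorem}[Converse]\label{thm:conv}
Suppose that $\Delta(E_{\rm al})<1$, or that $\gamma<2\theta$ and $\Delta(E_\alpha)<1$. Then every estimator satisfies $\liminf_n\mathbb P(\hat\sigma=\pm\sigma)=0$.
\end{theorem}

The proofs are in Subsections~\ref{sub:suff} and~\ref{sub:conv}. To make the threshold explicit, put $\Psi=-\infty$ if $\gamma>2\theta$, and otherwise
\[
\Psi=\theta-\gamma\alpha^2=
\begin{cases}
\theta,&\gamma\le\theta,\\
\frac12\bigl(\theta+\sqrt{\gamma(2\theta-\gamma)}\bigr),&\theta<\gamma\le2\theta.
\end{cases}
\]

\begin{corollary}[The models of Yang and Chung]\label{cor:YC}
Let $P_+=P_-$. Exact recovery is solvable if
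\begin{equation}\label{eq:explicit}
(2s-s^2)D_++\kappa>1\qquad\text{and}\qquad s(1-s)D_++\frac\kappa2>\Psi .
\end{equation}
If either inequality is strictly reversed, every estimator fails w.h.p. For $s=0$ the threshold is \eqref{eq:circle}.
\end{corollary}
\begin{proof}
Here $\Delta_n(E)=E(1/2)$ for all $n$, so Theorem~\ref{thm:conv} applies along every subsequence. Only the converse at $\gamma=2\theta$ needs a comment. There $\Psi=\theta/2$, and since $T\ge D_+$, reversing the second inequality reverses the first.
\end{proof}

The exponent $\Psi$ has an operational meaning of its own.

\begin{theorem}[Optimal number of mismatches]\label{thm:align}
Let $\gamma<2\theta$ and $\varepsilon>0$. Some estimator of $\pi$ errs on at most $n^{\Psi+\varepsilon}$ vertices w.h.p., and every estimator errs on at least $n^{\Psi-\varepsilon}$ vertices w.h.p. This also holds if the last condition in \eqref{eq:scaling} is replaced by $R=0$.
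\end{theorem}

For $s=R=0$ the upper bound is due to \citet{DCK23}.

\begin{remark}[Comparison with earlier thresholds]
For $\gamma>2\theta$, condition \eqref{eq:explicit} is that of Theorem~\ref{thm:YC}. At $\gamma=0$ and $\kappa\to0$ it becomes the threshold of \citet{GRS22}. Edges and features enter the matching condition through the sum $s^2T+\gamma/2$, so one might expect to replace $s^2T$ by this sum in the latter threshold. That is incorrect. The correlation of the features adds only $\gamma\alpha^2$, which is zero for $\gamma\le\theta$.
\end{remark}

\begin{example}[Full benefit without exact matching]
Let $a=4$, $b=1$, $s=0.4$, $P_+=P_-$ and $d=o(nL)$. One network has threshold $\kappa=1.6$ \citep{AFW22}. For two networks, the threshold is $0.96$ if $\gamma\le0.6$, and $\max\{0.68,\ 0.36+\sqrt{\gamma(1.2-\gamma)}\}$ if $0.6\le\gamma\le1.2$. It reaches the aligned value $0.68$ at $\gamma\approx1.11$, whereas Theorem~\ref{thm:YC} requires $\gamma>1.2$.
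\end{example}

\begin{example}[Noisy labels]
Let $s=0$, $\kappa=1$ and $\gamma=1.6$, so that $\alpha=1/4$. Let $U_i$ be $\sigma_i$ flipped with probability $n^{-3/4}$. The two outcomes use the parameters $11/16$ and $5/16$, which give $\Delta(E_\alpha)\approx1.045$. Also $\Delta(E_{\rm al})>1$, so exact recovery is solvable. A Chernoff parameter common to both outcomes gives only $0.975$.
\end{example}

\subsection{Two-Stage Algorithm for Exact Recovery}

The first stage (Steps 1--4) finds rough labels, and gives each vertex $i$ a proposed partner $j(i)$ and a margin $g_i$. The second stage (Step 5) consults the partner only if the margin exceeds the evidence that the vertex already has. We call the $2n$ feature vectors \emph{records}. If $\theta<\gamma\le2\theta$, the algorithm takes a parameter $\alpha_0\in(0,\alpha)$. If $\gamma\le\theta$, we put $\alpha_0=0$.

\begin{enumerate}
\item \textbf{Directions.} For each set $J$ of at most two records, let $e_J$ be a top unit eigenvector of $\sum_{r\notin J}rr^\top$, signed so that $\ip{e_J}{e_\emptyset}\ge0$. Write $e_i=e_{\{x_i\}}$ and $e_{ij}=e_{\{x_i,y_j\}}$. Put $\sigma_i'=\sign\ip{x_i}{e_i}$.

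\item \textbf{Global sign.} If $\TV(P_+,P_-)\le1/2$, put $\ell\equiv0$. Otherwise put $\ell=\log(P_+/P_-)$, and negate $\sigma'$ and all $e_J$ if $\sum_i\sigma_i'\one{\ell(U_i)>0}<0$. This is a Scheff\'e test, as in \citet{ADJP26}.

\item \textbf{Core matching.} Find a largest partial matching $\phi$ between the networks under which every matched vertex lies on at least $19$ common edges. For matched $i$, put $j(i)=\phi(i)$ and $g_i=\infty$. Let $F$ and $F'$ be the sets of unmatched vertices in the two networks.

\item \textbf{Margins on $F$.} If $\gamma\le\theta$, put $g_i=0$. If $\gamma>2\theta$, let $j:F\to F'$ be the bijection maximizing $\sum_i\ip{x_i}{y_{j(i)}}$, and put $g_i=\infty$. Otherwise give $F\times F'$ the weights
\[
w_{ij}=\rho\ip{x_i}{y_j}-2\gamma(1-\alpha_0)L .
\]
Let $\Phi_i$ be the largest weight of a partial matching that avoids row $i$, and $\Phi_{ij}$ the largest weight of one that also avoids column $j$. Define the price $p_{ij}=\Phi_i-\Phi_{ij}\ge0$ and the gain $\delta_{ij}=w_{ij}-p_{ij}$. Let $j(i)$ maximize $\delta_{ij}$, and put
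\[
g_i=(\delta_{i,j(i)})_+-\max_{j\ne j(i)}(\delta_{ij})_+ .
\]

\item \textbf{Decision.} Let $N_i$ be the neighborhood of $i$ in $G_1$. Let $N_{ij}$ be the set of $k\notin F$ such that $k\in N_i$ or $\phi(k)$ is adjacent to $j$ in $G_2$. Put
\begin{align*}
\Lambda_i&=\ell(U_i)+\log\frac ab\sum_{k\in N_i}\sigma_k'+2\sqrt{\kappa L}\,\ip{x_i}{e_i},\\
\Lambda_{ij}&=\ell(U_i)+\log\frac ab\sum_{k\in N_{ij}}\sigma_k'+2\sqrt{\kappa L}\,\ip{x_i+y_j}{e_{ij}}.
\end{align*}
Output $\hat\sigma_i=\sign\Lambda_i$ if $|\Lambda_i|\ge g_i$, and $\hat\sigma_i=\sign\Lambda_{i,j(i)}$ otherwise.
\end{enumerate}

Every step runs in polynomial time except Step 3, which is void when $s=0$.

\subsection{Proof of Sufficiency}\label{sub:suff}

In the analysis, the vertices of the second network carry their true names. We condition on $\sigma$ and assume $|\sum_i\sigma_i|\le n^{2/3}$, which holds w.h.p. Let $S$ be the set of vertices of degree at most $\sqrt L$ in $G_1\cap G_2$. Let $K_i=\log(a/b)\sum_{k\in N_i}\sigma_i\sigma_k$, and let $K_i'$ be the same sum over the neighbors of $i$ in $G_1\cup G_2$. Put $p=\max\{a,b\}L/n$.

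\begin{lemma}[Graphs]\label{lem:graph}
Uniformly in $i$ and $\lambda\in[0,1]$,
\begin{equation}\label{eq:graphmgf}
\E\bigl[\one{i\in S}e^{-\lambda K_i}\bigr]\le n^{-s^2T-s(1-s)D(\lambda)+o(1)},\qquad \E e^{-\lambda K_i'}\le n^{-(2s-s^2)D(\lambda)+o(1)}.
\end{equation}
For each fixed $\eta>0$, the following hold w.h.p.: $|S|\le n^{\theta+\eta}$; every vertex has $O(1)$ neighbors in $S$ in $G_1\cup G_2$; Step 3 makes no wrong match; and $F\subseteq S$.
\end{lemma}
\begin{proof}
We may assume $s>0$. Use $\one{i\in S}\le L^{\sqrt L-\deg i}$, where the degree is taken in $G_1\cap G_2$ and $L^{\sqrt L}=n^{o(1)}$. Factor the expectation over the pairs $\{i,k\}$ and apply $1+t\le e^t$. Common edges contribute $n^{-s^2T+o(1)}$. Edges of $G_1\setminus G_2$ contribute $n^{-s(1-s)D(\lambda)+o(1)}$, because
\[
\tfrac a2\bigl((b/a)^\lambda-1\bigr)+\tfrac b2\bigl((a/b)^\lambda-1\bigr)=-D(\lambda).
\]
The same identity gives the bound for $K_i'$. Taking $\lambda=0$ and using Markov's inequality bounds $|S|$.

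Fix a vertex and $C$ others. The degrees of the latter into the remaining vertices are independent. Hence some vertex has $C$ neighbors in $S$ with probability at most $n^{1+C}p^Cn^{-Cs^2T+o(1)}$, which is $o(1)$ for a large constant $C$.

Suppose that an admissible $\phi$ matches exactly $m\ge1$ vertices wrongly. At least $19m/2$ common edges $e$ meet these vertices, and at most $m/2$ of them satisfy $\phi(e)=e$. Among the remaining ones, join $e$ to $\phi(e)$. This gives a graph of maximum degree two on at least $9m$ elements, so it has an independent set of size $3m$. These $3m$ pairs and their images are $6m$ distinct parent edges. The images are determined by the $m$ wrong matches. The probability that this occurs is at most
\[
\sum_{m\ge1}n^{2m}\binom{mn}{3m}p^{6m}\le\sum_{m\ge1}\bigl(n^2(np^2)^3\bigr)^m=o(1).
\]
Thus Step 3 returns the true matching on the $19$-core of $G_1\cap G_2$. This core contains $[n]\setminus S$, which induces minimum degree at least $\sqrt L-C$.
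\end{proof}

\begin{lemma}[Directions]\label{lem:pca}
W.h.p., all $\ip\mu{e_J}$ have the same sign, and uniformly over $J$ and all records $r$,
\[
|\ip{\mu}{e_J}|=(1+o(1))\sqrt{\kappa L},\qquad \ip r{e_J}=o(\sqrt d).
\]
\end{lemma}
\begin{proof}
Stack the $N=2n$ records as the rows of $X=\bar\sigma\mu^\top+Z$, where $\bar\sigma$ lists their labels. Then
\[
H:=XX^\top-dI=R\bar\sigma\bar\sigma^\top+\bar\sigma(Z\mu)^\top+(Z\mu)\bar\sigma^\top+(ZZ^\top-dI).
\]
We have $Z=(I+\rho\Pi)^{1/2}G$, where $\Pi$ pairs the two records of each vertex and $G$ is standard Gaussian. W.h.p.\ $\|GG^\top-dI\|=O(\sqrt{nd}+n)$ \citep[Theorem 4.6.1]{V18}, $\|Z\mu\|=O(\sqrt{nR})$, and $\|Z\mu\|_\infty=O(\sqrt{RL})=O(R)$. By \eqref{eq:orders},
\[
\|H-R\bar\sigma\bar\sigma^\top\|=O\bigl(n\sqrt R+\sqrt{nd}+n+\rho d\bigr)=o(nR).
\]
In every row of $ZZ^\top-dI$, the diagonal entry and the entry of the partner are w.h.p.\ $O(\sqrt{dL})$. Given the noise vector $z$ of that row, the other entries are centered Gaussian with covariance at most $2\|z\|^2I$. Hence w.h.p.\ every row of $H$ has norm $O(\sqrt n(R+\sqrt d))$.

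Delete the rows and columns in $J$ from $H$. Let $\beta$ be the top eigenvalue of the result, and let $v_J$ be its unit eigenvector, padded with zeros. By the Weyl and Davis--Kahan inequalities, $\beta=(1+o(1))NR$, and we may take $\|v_J-\bar\sigma/\sqrt N\|=o(1)$. Up to sign, $e_J=X^\top v_J/\sqrt{d+\beta}$. This sign is the same for all $J$, since $\ip{X^\top v_J}{X^\top v_\emptyset}$ is a positive multiple of $\ip{v_J}{v_\emptyset}>0$.

Now $\ip\mu{X^\top v_J}=(1+o(1))R\sqrt N$, and $d+\beta=(1+o(1))NR^2/(\kappa L)$ by \eqref{eq:scaling}. This proves the claims about $\mu$. For the $k$th record, $\ip{r_k}{X^\top v_J}=(Hv_J)_k+d\,(v_J)_k$, and $(v_J)_k$ equals either $0$ or $(Hv_J)_k/\beta$. Therefore
\[
|\ip{r_k}{e_J}|\le|(Hv_J)_k|\,\frac{\sqrt{d+\beta}}\beta=O\Bigl(\frac{R+\sqrt d}{\sqrt L}\Bigr)=o(\sqrt d).\qedhere
\]
\end{proof}

The vector $x_i$ is used both for classification and for matching. We now separate these two roles. Let $\bar e_J=\sign(\ip\mu{e_J})\,e_J$, which depends only on $\mu$ and the records outside $J$. Each of
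\[
\xi_i=\sigma_i\ip{\omega_i}{\bar e_i},\qquad \xi_i'=\sigma_i\ip{z_i+z_i'}{\bar e_{ii}}/\sqrt{2+2\rho}
\]
is standard normal, and these variables are independent of the graphs and of $U$. Take a fresh standard normal $\tilde\xi_i$ and replace $z_i$ by $z_i+\sqrt{1-\rho^2}\,\sigma_i(\tilde\xi_i-\xi_i)\bar e_i$. The resulting noise array $(z^{(i)},z')$ has the law of $(z,z')$ and is independent of $\xi_i$, the graphs and $U$.

W.h.p.\ all of $|\xi_i|,|\xi_i'|,|\tilde\xi_i|$ are at most $2\sqrt L$. Lemma~\ref{lem:pca} gives $\rho\ip{z'_l}{\bar e_i}=o(\sqrt L)$, and we have seen that $\|Z\mu\|_\infty=O(R)$. Using \eqref{eq:orders}, we find that w.h.p., uniformly in $i,k,l$,
\begin{gather}
\sigma_i\ip{x_i}{\bar e_i}=\sqrt{\kappa L}+\xi_i+o(\sqrt L),\qquad \sigma_i\ip{x_i+y_i}{\bar e_{ii}}=2\sqrt{\kappa L}+\sqrt2\,\xi_i'+o(\sqrt L),\label{eq:proj}\\
\rho\ip{x_k}{y_l}=\rho\ip{z_k}{z_l'}+o(L)=\rho\ip{z^{(i)}_k}{z_l'}+o(L).\label{eq:scores}
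\end{gather}
Let $\mathcal G$ be the event that \eqref{eq:proj}, \eqref{eq:scores} and the conclusions of Lemmas~\ref{lem:graph} and~\ref{lem:pca} hold, with deterministic error terms chosen so that $\mathbb P(\mathcal G)\to1$.

The main estimate concerns the \emph{signed margin}
\[
\Gamma_i=(\delta_{ii})_+-\max_{j\ne i}(\delta_{ij})_+ .
\]
It equals $g_i$ if $j(i)=i$, and it is at most $-g_i$ otherwise.

\begin{lemma}[Margins]\label{lem:margin}
Let $\theta<\gamma\le2\theta$, and choose $\eta>0$ with $\theta+\eta<\gamma h(\alpha_0)$. For $i\in S$ and $\lambda\in[0,1]$ there is a function $Z_i(\lambda)$ of $S$ and $(z^{(i)},z')$ with two properties. On $\mathcal G\cap\{i\in F\}$ we have $e^{-\lambda\Gamma_i}\le Z_i(\lambda)$. If $|S|\le n^{\theta+\eta}$, then uniformly in $i$ and $\lambda$,
\[
\E[Z_i(\lambda)\mid G_1,G_2]\le n^{-B_{\alpha_0}(\lambda)+o(1)}.
\]
\end{lemma}
\begin{proof}
Let $j\ne i$ maximize $\delta_{ij}$. If no such gain is positive, let $j=\emptyset$, with $w_{i\emptyset}=p_{i\emptyset}=\delta_{i\emptyset}=0$ and $\Phi_{i\emptyset}=\Phi_i$. Put $\lambda_0=\min\{\lambda,\alpha_0\}\le1/2$ and $\lambda_1=\max\{\lambda,1-\alpha_0\}\ge1/2$. Since $\delta_{ij}$ and all prices are nonnegative,
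\begin{equation}\label{eq:root}
-\lambda\Gamma_i\le\lambda_1\delta_{ij}-\lambda_0\delta_{ii}\le\lambda_1w_{ij}-\lambda_0w_{ii}+\tfrac12(p_{ii}-p_{ij}).
\end{equation}

Let $M$ be a matching that attains $\Phi_{ij}$ and uses only positive weights. Draw an arc $k\to l$ for each $(k,l)\in M$ with $k\ne l$, and draw the arc $i\to j$ if $j\neq\emptyset$. The component $C$ of $i$ is a directed path, possibly a single vertex, or a directed cycle. Remove its arcs from $M$, and insert the pairs $(k,k)$ with $k\in C\setminus\{i\}$ and $w_{kk}>0$. The new matching avoids row $i$ and column $i$. Hence
\[
p_{ii}-p_{ij}=\Phi_{ij}-\Phi_{ii}\le\sum_{k\to l\text{ in }C,\ k\ne i}w_{kl}-\sum_{k\in C\setminus\{i\}}(w_{kk})_+ .
\]
We now choose the Chernoff parameters according to the outcomes of the scores. A false pair appears only when its weight is positive, so its parameter $1/2$ may be raised to $1-\alpha_0$. A true pair with negative weight is dropped, so its parameter may be lowered: $-\frac12(w_{kk})_+\le-\alpha_0w_{kk}$. With \eqref{eq:root}, this gives
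\begin{equation}\label{eq:path}
-\lambda\Gamma_i\le\sum_{k\to l\text{ in }C}t_k'w_{kl}-\sum_{k\in C}t_kw_{kk},
\end{equation}
where $(t_i,t_i')=(\lambda_0,\lambda_1)$ and $(t_k,t_k')=(\alpha_0,1-\alpha_0)$ for $k\ne i$.

By \eqref{eq:scores}, the bound \eqref{eq:path} remains true on $\mathcal G$ if we compute the weights from $(z^{(i)},z')$ and add a deterministic term $o(L)|C|$. Define $Z_i(\lambda)$ as the sum of the exponentials of these modified right sides over all directed paths and cycles $C$ in $S$ through $i$.

By Lemma~\ref{lem:mgf}, the mean of a summand is $n^{o(1)|C|}$ times a product of factors
\[
n^{-\gamma\alpha_0^2+\gamma(\alpha_0-t_k)^2}\ \text{ for each vertex $k$},\qquad n^{-\gamma(1-\alpha_0)^2+\gamma(t_k'-1+\alpha_0)^2}\ \text{ for each arc $k\to l$}.
\]
There are at most $(r+2)|S|^r$ choices of $C$ with $r+1$ vertices, and each has at least $r$ arcs. Therefore
\[
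\E[Z_i(\lambda)\mid G_1,G_2]\le n^{-B_{\alpha_0}(\lambda)+o(1)}\sum_{r\ge0}(r+2)\,n^{r(\theta+\eta-\gamma h(\alpha_0)+o(1))},
\]
and the series is bounded.
\end{proof}

If $\gamma\le\theta$, we put $\Gamma_i=0$ and $Z_i=1$, and the conclusions of the lemma are trivial.

\begin{proof}[Proof of Theorem~\ref{thm:ach}]
For those $n$ with $\TV(P_+,P_-)\le1/2$, the algorithm ignores $U$. We may then replace $\mathcal U$ by a single point, which preserves the hypotheses by Lemma~\ref{lem:CT}(i). If $\theta<\gamma\le2\theta$, choose $\alpha_0$ so close to $\alpha$ that $\Delta(E_{\alpha_0})>1$.

\emph{Rough labels.} By \eqref{eq:proj}, up to a global sign, $\sigma'$ errs only on $\{k:\xi_k\le-\sqrt{\kappa L}/2\}$. This set is independent of the graphs and w.h.p.\ has at most $n^{1-\kappa/9}$ elements. As $n(n^{1-\kappa/9}p)^C\to0$ for large $C$, w.h.p.\ every vertex has $O(1)$ parent neighbors in it.

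If $\TV(P_+,P_-)>1/2$, then $n^{-1}\sum_i\sigma_i\one{\ell(U_i)>0}=\TV(P_+,P_-)/2+o(1)$ w.h.p., so $e_J=\bar e_J$ after Step 2. Otherwise, negating all $e_J$ only negates the output, and we may again assume $e_J=\bar e_J$. Add these events to $\mathcal G$. On $\mathcal G$,
\begin{align*}
\sigma_i\Lambda_i&=\sigma_i\ell(U_i)+K_i+2\kappa L+2\sqrt{\kappa L}\,\xi_i+o(L),\\
\sigma_i\Lambda_{ii}&=\sigma_i\ell(U_i)+K_i'+4\kappa L+2\sqrt{2\kappa L}\,\xi_i'+o(L).
\end{align*}

\emph{The case $\gamma>2\theta$.} Take $\eta<\gamma/2-\theta$. If the bijection in Step 4 is wrong, then along some cycle of $m\ge2$ vertices of $S$ the false pairs score at least as much as the true pairs. Apply \eqref{eq:scores} and Lemma~\ref{lem:mgf} with coefficients $\pm1/2$. The probability that this happens and $\mathcal G$ holds is at most $\sum_{m\ge2}n^{m(\theta+\eta-\gamma/2+o(1))}=o(1)$. So in this case we may add to $\mathcal G$ the event that $j(i)=i$ for all $i$.

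\emph{Error events.} Recall that $\Gamma_i\le g_i$, that $\Gamma_i\le-g_i$ when $j(i)\ne i$, and that $\sigma_i\ell(U_i)>-\infty$ almost surely. On $\mathcal G$, an error at $i$ therefore implies one of the events
\[
\text{(A)}\quad\sigma_i\Lambda_{ii}\le0,\qquad\qquad\text{(B)}\quad\gamma\le2\theta,\ \ i\in F,\ \ \sigma_i\Lambda_i+\Gamma_i\le0 .
\]
Let $\sigma_i=+1$ and condition on $U_i=u$. Neither event occurs if $P_-(u)=0$. Otherwise apply Markov's inequality with a parameter $\lambda_u\in[0,1]$. We use \eqref{eq:graphmgf}, Lemma~\ref{lem:margin}, the independence of $\xi_i$ from $(z^{(i)},z')$ and the graphs, and
\[
\E e^{-\lambda(2\kappa L+2\sqrt{\kappa L}\xi_i)}=n^{-2\kappa\lambda(1-\lambda)}.
\]
This gives
\[
\mathbb P\bigl(\mathcal G,\ \text{(B)},\ U_i=u\bigr)\le P_+(u)^{1-\lambda_u}P_-(u)^{\lambda_u}\,n^{-E_{\alpha_0}(\lambda_u)+o(1)},
\]
uniformly in $u$ and $\lambda_u$. Likewise, the same bound with $E_{\rm al}$ holds for (A). Minimize over each $\lambda_u$ and sum over $u$. The case $\sigma_i=-1$ gives the same sums, because the exponents are symmetric. A union bound over $i$ bounds the probability of failure by
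\[
n^{1-\Delta_n(E_{\rm al})+o(1)}+\one{\gamma\le2\theta}\,n^{1-\Delta_n(E_{\alpha_0})+o(1)}+o(1)=o(1).\qedhere
\]
\end{proof}

\subsection{Converse results}\label{sub:conv}

We plant a bounded number of ambiguous configurations, which we call gadgets. Lemma~\ref{lem:cover} will show that doing so hardly changes the model. From now on the labels are random again.

Fix $\delta\in(0,1)$ and a set $A$ of $\lfloor n^{1-\delta}\rfloor$ vertices. The \emph{environment} consists of $\mu$ and all labels, features, data and edges within $A^c$. The \emph{profile} of $i\in A$ consists of $\sigma_i,U_i,x_i,y_i$ and the edges of $G_1$ and $G_2$ between $i$ and $A^c$. Given the environment, the profiles are i.i.d. The edges within $A$ and the permutation $\pi$ are drawn afterwards.

For $I\subseteq A$, let
\[
\hat\mu_I=\frac1{2(n-|I|)}\sum_{k\notin I}\sigma_k(x_k+y_k),
\]
and let $\bar\mu_I$ be the projection of $\mu$ on the line through $\hat\mu_I$. The vector $\hat\mu_I-\mu$ is independent of $\mu$ and is centered Gaussian with covariance $(1+o(1))I_d/(2n)$. Hence
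\begin{equation}\label{eq:mubar}
\|\hat\mu_I\|^2=(1+o_{\mathbb P}(1))\Bigl(R+\frac d{2n}\Bigr),\quad \ip\mu{\hat\mu_I}=(1+o_{\mathbb P}(1))R,\quad \|\bar\mu_I\|^2=(\kappa+o_{\mathbb P}(1))L .
\end{equation}

A feature \emph{of type $\lambda$}, at a vertex with label $\tau$, is
\begin{equation}\label{eq:type}
(1-2\lambda)\bar\mu_A+\tau(\mu-\bar\mu_A)+\text{standard Gaussian noise}.
\end{equation}
For $k\in A^c$, let $p_k(\lambda)$ be $a^{1-\lambda}b^\lambda L/n$ if $\sigma_k=+1$, and $a^\lambda b^{1-\lambda}L/n$ otherwise. Types $0$ and $1$ describe ordinary vertices with labels $+1$ and $-1$. Let $\lambda,\nu,c_\pm$ be as in Lemma~\ref{lem:CT}(ii), for a function $E$ to be specified. Each gadget is a law on a tuple of profiles and comes in two \emph{orientations}.

\begin{definition}[Point gadget]
There is one vertex, and its label is the orientation. Its two features have type $\lambda$ and noise correlation $\rho$. Its datum has law $\nu$. Its parent edges to $A^c$ are independent with probabilities $p_k(\lambda)$, and are subsampled as usual.
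\end{definition}

\begin{definition}[Cycle gadget]
Fix $m\ge2$ and $\alpha_1\in(0,1/2)$. Arrange $4m$ \emph{halves} in the cyclic order $X_1,Y_1,\dots,X_{2m},Y_{2m}$. A half of type $\lambda'$ carries a feature of that type and a set of neighbors, which contains each $k\in A^c$ independently with probability $s(1-s)p_k(\lambda')$.

Let $\tau_t=+1$ for $1\le t\le m$ and $\tau_t=-1$ otherwise. The halves $X_1$ and $X_{m+1}$ are the \emph{pivots}. They have type $\lambda$ and a datum of law $\nu$. All other $X_t$ and all $Y_t$ have the ordinary type of the label $\tau_t$, and these $X_t$ have a datum of law $P_{\tau_t}$.

The noises are jointly Gaussian with i.i.d.\ coordinates. Nonadjacent halves are uncorrelated. Adjacent halves have correlation $(1-\alpha_1)\rho$, except at the pivots. A pivot has correlation $(1-\alpha_\pm)\rho$ with the adjacent $Y_t$ that has $\tau_t=\pm1$, where
\[
\alpha_+=\min\{\lambda,\alpha_1\},\qquad\alpha_-=\min\{1-\lambda,\alpha_1\}.
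\]
This covariance is positive definite for large $n$. All remaining choices are independent.

In orientation $\epsilon\in\{0,1\}$, vertex $t$ has the half $X_t$ in the first network, the half $Y_{t-\epsilon}$ in the second, and the label $\tau_{t-\epsilon}$. Indices are taken modulo $2m$.
\end{definition}

We say that a set $J$ of gadget vertices \emph{costs at most} $c$ if $\log f_J\le(c+o_{\mathbb P}(1))L$ under the gadget law, with $f_J$ as in Lemma~\ref{lem:cover}. A \emph{link} of $J$ is a pair of adjacent halves that belong to two different vertices of $J$. Write $C_+(E)$ and $C_-(E)$ for the left sides in \eqref{eq:twocosts}.

\begin{lemma}[Costs]\label{lem:cost}
The point gadget with label $\pm1$ costs at most $C_\pm(E_{\rm al})$. In either orientation of the cycle gadget, $J$ costs at most the sum of
\begin{itemize}
\item $s^2T+\gamma\alpha_1^2$ for each vertex without a pivot,
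\item $C_\pm(E_{\alpha_1})$ for each vertex with a pivot and label $\pm1$,
\item $\gamma(1-\alpha_1)^2$ for each link.
\end{itemize}
\end{lemma}
\begin{proof}
The density factors into labels, data, edges and features. The labels contribute $2^{|J|}$. A datum of law $\nu$ costs at most $c_\pm$, and the other data cost nothing. We treat the label $+1$; for the label $-1$, replace $\lambda$ by $1-\lambda$.

\emph{Edges.} W.h.p.\ the two halves of a cycle vertex have no common neighbor. Suppose that their types are $\lambda$ and $0$. The absent edges contribute $(s^2T+s(1-s)D(\lambda)+o_{\mathbb P}(1))L$ to $\log f_J$. A neighbor $k$ of the first half contributes $-\lambda\sigma_k\log(a/b)+o(1)$, and a neighbor of the second contributes $o(1)$. By Chebyshev's inequality, the edges cost
\[
s^2T+s(1-s)\bigl(D(\lambda)-\lambda D'(\lambda)\bigr).
\]
For a vertex without a pivot this is $s^2T$. For the point gadget, the same computation gives $(2s-s^2)(D(\lambda)-\lambda D'(\lambda))$.

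\emph{Features.} We compare two Gaussian laws with covariances $\Sigma'\otimes I_d$ and $\Sigma\otimes I_d$, where $\Sigma,\Sigma'=I+O(\rho)$ have bounded size. Their means differ by $2\lambda\bar\mu_A$ in each feature of type $\lambda$, and agree in the ordinary features. Under the first law, the log-likelihood ratio has variance $O(d\rho^2+\|\bar\mu_A\|^2)=O_{\mathbb P}(L)$ and mean
\[
(1+O(\rho))\Bigl(\frac d2\sum_{k<l}(\Sigma'_{kl}-\Sigma_{kl})^2+\frac12\|\text{difference of means}\|^2\Bigr).
\]
By \eqref{eq:mubar}, a feature of type $\lambda$ costs $2\kappa\lambda^2$. A correlation $t\rho$ costs $\gamma(1-t)^2$ within a vertex and $\gamma t^2$ on a link. This proves the claims for the point gadget and for vertices without a pivot.

The link of a pivot with label $+1$ has the excess cost $\gamma(1-\alpha_-)^2-\gamma(1-\alpha_1)^2\ge0$. Charge it to the pivot, whether or not the link is in $J$. It remains to check that
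\[
\gamma\alpha_+^2+\gamma(1-\alpha_-)^2-\gamma(1-\alpha_1)^2=B_{\alpha_1}(\lambda)-\lambda B_{\alpha_1}'(\lambda).
\]
Both sides equal $\gamma\lambda^2$ for $\lambda\le\alpha_1$, equal $\gamma\alpha_1^2$ for $\alpha_1\le\lambda\le1-\alpha_1$, and equal $\gamma(\alpha_1^2+\lambda^2-(1-\alpha_1)^2)$ for $\lambda\ge1-\alpha_1$.
\end{proof}

\begin{lemma}[Orientations cannot be observed]\label{lem:hide}
Fix $q$. Place $q$ independent copies of a gadget on a fixed tuple $v$ of vertices of $A$, with independent uniform orientations. Any estimator finds all $q$ orientations with probability at most $2^{-q}+o(1)$, even if it knows $v$ and the labels outside $v$.
\end{lemma}
\begin{proof}
For each choice of orientations we make three modifications. Each changes the joint law of the observations and labels by $o(1)$ in total variation.

First, delete all edges between $v$ and $A$. The probability that there is such an edge is $O(|A|L/n)=o(1)$.

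Second, replace $\bar\mu_A$ by $\bar\mu_v$ in \eqref{eq:type}. The vector $\hat\mu_A-\hat\mu_v$ is independent of $\mu$ and is centered Gaussian with covariance $O(n^{-1-\delta})I_d$. By \eqref{eq:mubar}, passing from $A$ to $v$ changes both $\hat\mu_I$ and $\ip\mu{\hat\mu_I}$ by a relative amount $O_{\mathbb P}(n^{-\delta/2})$. So $\|\bar\mu_A-\bar\mu_v\|=O_{\mathbb P}(n^{-\delta/2}\sqrt L)$. We are thus shifting by $o_{\mathbb P}(1)$ a Gaussian vector whose covariance is close to the identity in operator norm.

Third, delete the terms $\tau(\mu-\bar\mu_v)$. Condition on $\bar\mu_v$ and on all labels, features, data and edges outside $v$. The likelihood of the latter depends on $\mu$ only through $\ip\mu{\hat\mu_v}$. Hence $\psi=\mu-\bar\mu_v$ is conditionally uniform on a centered sphere in $\hat\mu_v^\perp$. Its radius $r$ satisfies $r^2\le\min\{R,\|\mu-\hat\mu_v\|^2\}$.

Let $\bar\tau$ list the labels of the planted features and let $\Sigma'\otimes I_d$ be their noise covariance. Put $c=\bar\tau^\top\Sigma'^{-1}\bar\tau=O(1)$, and let $\psi'$ be an independent copy of $\psi$. The $\chi^2$-divergence of the law with these terms from the law without them is
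\[
\E e^{c\ip\psi{\psi'}}-1\le\exp\Bigl(\frac{c^2r^4}{2(d-1)}\Bigr)-1 .
\]
Now $r^4/d=O_{\mathbb P}(\min\{R^2/d,\,d/n^2\})$. This tends to zero: use $d/n^2$ if $d\le n$, and use $R^2/d=O(L^2/n)$ if $d>n$.

After these modifications, a point gadget does not depend on its label. For cycle gadgets, generate the vertices outside $v$, then the halves, and then uniform names in the second network for the halves $Y_t$ and the vertices outside $v$. This produces the observations without using the orientations. In both cases the orientations are independent of everything that the estimator sees.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
We first find a gadget and $\delta>0$ such that, in both orientations, every nonempty set $J$ costs at most $(1-2\delta)|J|$. If $\Delta(E_{\rm al})<1$, the point gadget does this, by Lemma~\ref{lem:cost} and Lemma~\ref{lem:CT}(ii) with $E=E_{\rm al}$.

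Otherwise $\gamma<2\theta$ and $\Delta(E_\alpha)<1$. Choose $\alpha_1\in(\alpha,1/2)$ with $\Delta(E_{\alpha_1})<1$, and apply Lemma~\ref{lem:CT}(ii) with $E=E_{\alpha_1}$. Since $\gamma h(\alpha_1)<\theta$, we have
\[
C:=s^2T+\gamma h(\alpha_1)<1,\qquad C':=\max\{C_+(E_{\alpha_1}),C_-(E_{\alpha_1})\}<1 .
\]
A set $J$ is either the whole cycle or a union of separated intervals, whose costs add. An interval of $j$ vertices has $j-1$ links. If it contains at most one pivot, it costs at most $j\max\{C,C'\}$. If it contains both pivots, or is the whole cycle, then $j>m$ and it costs at most $jC+2\le j(C+2/m)$. It suffices to take $m$ large and then $\delta$ small.

Fix $q$ and take $q$ independent copies of the gadget. Choose disjoint sets $V_t\subseteq A$ of size $\Theta(n^{1-\delta})$, one for each vertex of each copy. For every choice of orientations, Lemma~\ref{lem:cover} shows that planting changes the model by $o(1)$ in total variation. In the planted model, the vector $\pm\sigma$, the tuple $v$ and the labels outside $v$ together determine the orientations. By Lemma~\ref{lem:hide}, every estimator succeeds with probability at most $2^{-q}+o(1)$ along the subsequence of Lemma~\ref{lem:CT}. This subsequence does not depend on $q$, and $q$ is arbitrary.
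\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:align}]
For the upper bound, run Steps 3 and 4. If $\gamma\le\theta$, then $|F|\le n^{\theta+\eta}$ suffices. Otherwise $j(i)\ne i$ implies $\Gamma_i\le0$. By Lemma~\ref{lem:margin} with $\lambda=1/2$, the expected number of such $i$ on $\mathcal G$ is at most $n^{\theta+\eta-\gamma\alpha_0^2+o(1)}$. Take $\alpha_0$ close to $\alpha$ and $\eta$ small. Turning $j(\cdot)$ into a permutation at most doubles the number of errors. Here the lemma can be applied with $z$ in place of $z^{(i)}$, so the argument does not need Lemma~\ref{lem:pca} and covers $R=0$.

For the lower bound, assume $\varepsilon<\Psi$. Use the cycle gadget with all $\tau_t=+1$ and no pivots. Its features are $\mu$ plus noise, so Lemmas~\ref{lem:cost} and~\ref{lem:hide} hold without reference to $\bar\mu_A$, and also when $R=0$. Since $1-\Psi=s^2T+\gamma\alpha^2$, we can choose $\alpha_1\in(\alpha,1/2)$ with
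\[
s^2T+\gamma\alpha_1^2<1-\Psi+\varepsilon/2 .
\]
With $C<1$ as above, choose $\delta<\min\{1-C,\Psi/2\}$, and then $m$ with $2mC<(2m-1)(1-\delta)$.

In each of $q$ copies, take $|V_1|=\lceil n^{1-\Psi+\varepsilon/2}\rceil$ and $|V_t|=\Theta(n^{1-\delta})$ for $t>1$. An interval of $j$ vertices costs at most $s^2T+\gamma\alpha_1^2+(j-1)C\le jC$, and the whole cycle costs at most $2mC$. So Lemma~\ref{lem:cover} applies.

Let $V$ be the union of the $q$ sets $V_1$. The restriction of $\pi$ to $V$ specifies the partner of the first vertex of each copy. In the construction that ends the proof of Lemma~\ref{lem:hide}, the $2^q$ orientations give the same observations but $2^q$ different restrictions. Hence any estimator is correct on all of $V$ with probability at most $2^{-q}+o(1)$.

By exchangeability of the vertices, this bound holds uniformly over all sets of size $|V|$, and so for a uniformly random one. Such a set avoids any given $n^{\Psi-\varepsilon}$ vertices with probability $1-O(n^{-\varepsilon/2})$. An estimator therefore makes at most $n^{\Psi-\varepsilon}$ errors with probability at most $2^{-q}+o(1)$, for every $q$.
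\end{proof}

\section{Conclusion}\label{sec:conc}

We determined the threshold for exact community recovery from two unaligned networks with correlated edges and high-dimensional correlated features. It is governed by two Chernoff--TV divergences, one for vertices whose partners are known and one for vertices whose partners are in doubt. The second contains the optimal exponent of the matching error, which we also identified.

Three questions remain. Our results do not cover $d=O(\log n)$, where $\rho$ need not vanish and Lemma~\ref{lem:mgf} no longer applies. They do not decide the cases of equality in the threshold or, for general vertex data, the converse at $\gamma=2\theta$. Finally, when edges are present, our core matching step uses exhaustive search, and it is natural to ask when this can be avoided.

\end{document}
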